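\documentclass{article}
\usepackage[paper=letterpaper,centering,margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Rg}{\mathcal{R}\!g}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}
\title{Soft-max Policy Gradients in Bandit Problems\\ with Arbitrarily Learned Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walton \cite{W} bounded the regret of the soft-max o.d.e.\ and suggested that the stochastic algorithm has regret $(\log T)^{1+\epsilon}$ if its learning rate decreases slowly. Logarithmic regret has since been proved with one weight per arm \cite{Mei24,Baudry,JO} and with certain fixed linear features \cite{Lin}. We study a soft-max layer on top of a network whose hidden layers are trained in any way whatever. Its features are then an arbitrary adapted sequence in a compact set $\cH$ of nonzero vectors. For arms with distinct means and any constant learning rate, we prove that the regret is almost surely logarithmic for every such sequence \emph{if and only if} no two vectors of $\cH$ form an obtuse angle. In that case the bound suggested in \cite{W} also holds, in expectation. The results apply to networks of any depth and width. For two arms and a general bounded network we find the exact worst-case regret exponent.
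\end{abstract}

\noindent\hrulefill

\head{Multi-arm bandits.}
There are $N$ arms with means $r_1\ge\dots\ge r_N$, not all equal. Write $\Delta_a=r_1-r_a$, and let $\Delta$ be the smallest positive $\Delta_a$. At time $t=0,1,\dots$ an arm $A$ is drawn from a distribution $p(t)$. It returns a reward $R\in[0,1]$ with conditional mean $r_A$. The $\sigma$-field $\mathcal F_t$ holds everything known before this draw, and $\E_t$ denotes expectation given $\mathcal F_t$. We often omit the argument $t$.

\head{Soft-max with learned features.}
A policy network passes the output $h(t)\in\mathbb R^m$ of its last hidden layer to a soft-max layer:
\[
w_a=\ip{W_a}{h},\qquad p_a=\frac{e^{w_a}}{\sum_b e^{w_b}}.
\]
A constant coordinate of $h$ supplies the output bias. The policy gradient (REINFORCE) update of this layer is
\begin{equation}\label{update}
W_a(t+1)=W_a(t)+\alpha_t\,g_a(t)\,h(t),\qquad g_a=(R-B)(I_{aA}-p_a).
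\end{equation}
Here $I_{aA}$ indicates that $A=a$, and the baseline $B\in[0,1]$ is any function of the past. The learning rates $\alpha_t>0$ are deterministic and nonincreasing. The initial weights may be random but are bounded. The sum $\sum_aW_a$ is conserved and does not affect the policy, so we take it to be zero.

We assume nothing about the hidden layers except that $h(t)$ is $\mathcal F_t$-measurable and lies in a given compact set $\cH\subset\mathbb R^m\setminus\{0\}$. Call such a sequence a \emph{feature process}. It may come from backpropagation, Adam, dropout, training on other tasks, or an adversary who knows the means. The tabular algorithm of \cite{W} is the case $\cH=\{1\}$.

Multiplying the features by $c$ is equivalent to multiplying the learning rate by $c^2$. So we take $\cH$ to lie in the Euclidean unit ball unless we say otherwise.

\head{Regret.}
Define
\[
rg(t)=\sum_a\Delta_ap_a(t),\qquad \Rg(T)=\sum_{t<T}rg(t).
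\]
Then $\E\,\Rg(T)$ is the usual expected regret. For every baseline,
\begin{equation}\label{moments}
\E_tg_a=\sum_bp_ap_b(r_a-r_b)=p_a(rg-\Delta_a),\qquad \E_tg_a^2\le p_a(1-p_a).
\end{equation}

\head{O.d.e.}
The mean dynamics suggest what to assume. They give
\[
\frac{d}{dt}(W_1-W_b)=\alpha\big(p_b\Delta_b+(p_1-p_b)\,rg\big)\,h(t).
\]
While arm 1 leads, $W_1-W_b$ collects positive multiples of past features. The lead survives a change of features provided that the new ones have nonnegative inner product with the old. We therefore call $\cH$ \emph{non-obtuse} if
\[
\ip{h}{h'}\ge0\qquad\text{for all }h,h'\in\cH.
\]
Let $\mu$ be the distance from the origin to the convex hull of $\cH$. If $\cH$ is non-obtuse then $\mu>0$, because the hull is compact and $|\sum_ic_ih_i|^2\ge\sum_ic_i^2|h_i|^2$ when all $c_i\ge0$.

\head{Two lemmas.}
The next feature may point wherever the noise has done the most harm. So we need a bound on the noise that holds for all times and all directions at once. The first lemma is a cone version of Lundberg's inequality. Its proof borrows the exponential perturbation of Kalai and Vempala \cite{KV}.

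\begin{lemma}\label{cone}
Let $\cH$ be non-obtuse and $\theta>0$. Let $X(t)=\sum_{s<t}\xi_sh(s)$, where $\xi_s$ is real, $\mathcal F_{s+1}$-measurable and satisfies $\E_se^{-\theta\xi_s}\le1$. Then for $q>0$,
\[
\Pb\big(\ip{X(t)}{h}\le-q\text{ for some }t\text{ and some }h\in\cH\big)\le2^{m+1}e^{-\theta q/2}.
\]
\end{lemma}

\begin{proof}
Let $G=\{v:\min_{h\in\cH}\ip vh\le-q\}$. Let $Y\in\mathbb R^m$ have density proportional to $e^{-\theta|y|}$, and set $\phi(v)=\Pb(v+Y\in G)$. This density has an integrable gradient, so $\phi$ is continuously differentiable. We show that $\phi(X(t))$ is a supermartingale.

Fix $v\in\mathbb R^m$ and $h\in\cH$, and put $f(s)=\phi(v+sh)$. Let $\eta>0$. As $\cH$ is non-obtuse, $y+\eta h\in G$ implies $y\in G$. Hence
\[
f(s)-f(s+\eta)=\Pb(v+sh+Y\in G_\eta),\qquad G_\eta=\{y\in G:y+\eta h\notin G\}.
\]
Translation by $sh$ changes the density of $Y$ by a factor between $e^{-\theta|s|}$ and $e^{\theta|s|}$. Dividing by $\eta$ and letting $\eta\downarrow0$ shows that $f'\le0$ and
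\[
e^{-\theta|s|}|f'(0)|\le|f'(s)|\le e^{\theta|s|}|f'(0)|.
\]
Integrate the left inequality when $s>0$ and the right one when $s<0$. In both cases,
\[
f(s)-f(0)\le\theta^{-1}|f'(0)|\,(e^{-\theta s}-1).
\]
Taking $v=X(t)$, $h=h(t)$ and $s=\xi_t$ gives the supermartingale property.

By the symmetry of $Y$ we have $\phi\ge1/2$ on $G$. Also
\[
\phi(0)\le\Pb(|Y|\ge q)\le e^{-\theta q/2}\,\E e^{\theta|Y|/2}=2^me^{-\theta q/2}.
\]
The maximal inequality for nonnegative supermartingales completes the proof.
\end{proof}

The second lemma plays the role of the differential inequality in \cite{W}. Part (a) adapts Novikoff's perceptron argument \cite{Nov}.

\begin{lemma}\label{perc}
Let $\cH$ be non-obtuse, $0\le\omega_t\le\alpha_0$ and $U(t)=\sum_{s<t}\omega_sh(s)$.

\noindent(a) For $\ell\ge0$, the sum of $\omega_t$ over all times with $\ip{U(t)}{h(t)}\le\ell$ is at most $(2\ell+\alpha_0)/\mu^2$.

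\noindent(b) Suppose also that $\omega_t\le\alpha_0x_t$ and $x_t\le Ke^{-\lambda\ip{U(t)}{h(t)}}$ for all $t$, where $K,\lambda>0$. Then
\[
\sum_{t<T}\omega_t\le\frac{2\lambda^{-1}\log T+\alpha_0}{\mu^2}+\alpha_0K,
\qquad
\sum_{t\ge0}\omega_tx_t\le K\,\frac{2\lambda^{-1}+\alpha_0}{\mu^2}.
\]
\end{lemma}

\begin{proof}
(a) Let $V(t)$ and $v(t)$ be the sums of $\omega_sh(s)$ and of $\omega_s$ over such times $s<t$. At each such time, $\ip{V(s)}{h(s)}\le\ip{U(s)}{h(s)}\le\ell$, so $|V|^2$ increases by at most $(2\ell+\alpha_0)\omega_s$. Thus $\mu^2v^2\le|V|^2\le(2\ell+\alpha_0)v$.

(b) For the first bound, use (a) with $\ell=\lambda^{-1}\log T$. At all other times $\omega_t\le\alpha_0K/T$. For the second, write $e^{-\lambda y}=\int_0^\infty\lambda e^{-\lambda\ell}\mathbf 1\{y\le\ell\}\,d\ell$ for $y\ge0$, and apply (a) inside the integral.
\end{proof}

\head{Regret bound.}
Our main theorem allows any starting point and, in its first part, any learning rate.

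\begin{theorem}\label{main}
Suppose that the means are distinct and $\cH$ is non-obtuse. The following hold for every feature process.

\noindent(i) Almost surely, $\inf_tp_1(t)>0$ and
\[
\limsup_{T\to\infty}\frac{\alpha_T\,\Rg(T)}{\log T}\le\frac2{\mu^2}.
\]
If the learning rate is constant then also $p_1(t)\to1$ almost surely.

\noindent(ii) There is $\alpha^\star>0$, depending only on the means and on $\mu$, such that if $\lim_t\alpha_t<\alpha^\star$ then
\[
\E\,\Rg(T)\le\frac1{\alpha_T}\Big(\frac4{\mu^2}\log T+M\Big)\qquad\text{for all }T\ge1.
\]
The constant $M$ depends on neither $T$ nor the feature process.
\end{theorem}

\begin{proof}
Fix $\epsilon\in(0,1/4]$ and let $\Gamma=\min_a(r_a-r_{a+1})$. Split the drift of each arm into an upward and a downward part:
\[
u_a(t)=\alpha_t\sum_{b>a}p_ap_b(r_a-r_b),\qquad d_a(t)=\alpha_t\sum_{b<a}p_ap_b(r_b-r_a).
\]
Set $U_a(t)=\sum_{s<t}u_a(s)h(s)$ and $D_a(t)=\sum_{s<t}d_a(s)h(s)$. These vectors have nonnegative inner product with every $h\in\cH$. Note that $D_1=U_N=0$ and $u_1=\alpha_tp_1\,rg$.

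\emph{Step 1: the noise is small compared with the drift.}
Let $n_a=\alpha_tg_a-u_a+d_a$. By \eqref{moments},
\[
\E_tn_a=0,\qquad |n_a|\le2\alpha_t,\qquad \E_tn_a^2\le\alpha_t(u_a+d_a)/\Gamma.
\]
Fix a time $t_0$ and let $\theta=\epsilon\Gamma/\alpha_{t_0}$. For either choice of sign, put $\xi_t=\pm n_a+\epsilon(u_a+d_a)$ for $t\ge t_0$, and $\xi_t=0$ for $t<t_0$. Since $e^y\le1+y+y^2$ for $|y|\le1$, for $t\ge t_0$ we have
\[
\E_te^{-\theta\xi_t}\le e^{-\theta\epsilon(u_a+d_a)}\big(1+\theta\epsilon(u_a+d_a)\big)\le1.
\]
Let $Q$ be the smallest number, not less than $1+\alpha_0$, such that
\begin{equation}\label{noise}
\big|\ip{W_a(t)-U_a(t)+D_a(t)}{h}\big|\le\epsilon\ip{U_a(t)+D_a(t)}{h}+Q\qquad\text{for all }a,\ t\text{ and }h\in\cH.
\end{equation}
Applying Lemma \ref{cone} to each arm and each sign gives
\begin{equation}\label{tail}
\Pb(Q>q_0+q)\le N2^{m+2}\exp\Big(-\frac{\epsilon\Gamma q}{2\alpha_{t_0}}\Big),
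\end{equation}
where $q_0$ is $1+\alpha_0+2\alpha_0t_0$ plus a bound on $\max_a|W_a(0)|$. In particular $Q$ is almost surely finite. The next two steps are pathwise.

\emph{Step 2: suboptimal arms gain little from each other.}
We prove, by downward induction on $b=N,\dots,2$, that
\begin{equation}\label{ind}
\ip{U_b(t)}{h}\le\epsilon\ip{U_1(t)}{h}+C_bQ\qquad\text{for all }t\text{ and }h\in\cH,
\end{equation}
where $C_b$ depends only on $N,\Gamma,\mu,\epsilon$. For $b=N$ we can take $C_N=0$.

Suppose that \eqref{ind} holds for $b$. Together with \eqref{noise}, it gives
\begin{equation}\label{gap}
\ip{W_1-W_b}{h}\ge(1-3\epsilon)\ip{U_1}{h}+\tfrac12\ip{D_b}{h}-(2C_b+2)Q.
\end{equation}
Let $\eta=\epsilon\Gamma/N$, and call $t$ a \emph{$b$-time} if $p_b(t)>\eta p_1(t)$. At a $b$-time, \eqref{gap} implies
\[
\ip{D_b(t)}{h(t)}\le2\log(1/\eta)+(4C_b+4)Q.
\]
By Lemma \ref{perc}(a), the sum of $d_b(t)$ over all $b$-times is at most $C_b'Q$, where $C_b'=(4\log(1/\eta)+8C_b+9)/\mu^2$.

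Now let $a\ge2$ and suppose that \eqref{ind} holds for all $b>a$. Consider the term $\alpha_tp_ap_b(r_a-r_b)$ of $u_a(t)$. At a $b$-time it is at most $d_b(t)$. At any other time it is at most $\eta\alpha_tp_1p_a\le\epsilon u_1(t)/N$. Multiply by $\ip{h(t)}{h}\in[0,1]$, and sum over time and over $b>a$. This proves \eqref{ind} for $a$, with $C_a=\sum_{b>a}C_b'$.

\emph{Step 3: the regret.}
Put $\lambda=1-3\epsilon$, $C=2C_2+2$ and $K=Ne^{CQ}$. By \eqref{gap}, the odds against the best arm satisfy
\begin{equation}\label{odds}
x_t:=\frac{1-p_1(t)}{p_1(t)}\le Ke^{-\lambda\ip{U_1(t)}{h(t)}}.
\end{equation}
So $p_1\ge1/(1+K)$ at all times. Also $u_1\le\alpha_0x_t$ and $\alpha_t\,rg=u_1(1+x_t)$. Lemma \ref{perc}(b) now gives
\begin{equation}\label{master}
\alpha_T\Rg(T)\le\sum_{t<T}u_1(t)(1+x_t)\le\frac{2\log T}{\lambda\mu^2}+\frac{(8+3\alpha_0)K}{\mu^2}.
\end{equation}

The regret bound in (i) follows on letting $T\to\infty$ and then $\epsilon\downarrow0$. Suppose that the learning rate is constant, and fix $\ell$. By Lemma \ref{perc}(a), $rg(t)$ is summable over the times with $\ip{U_1(t)}{h(t)}\le\ell$. By \eqref{odds}, $rg(t)\le Ke^{-\lambda\ell}$ at the other times. Since $\ell$ is arbitrary, $rg(t)\to0$.

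For (ii), take $\epsilon=1/6$ and $\alpha^\star=\Gamma/(12C)$. Choose $t_0$ with $\alpha_{t_0}<\alpha^\star$. Then \eqref{tail} bounds $\E K$ uniformly over feature processes, and we take expectations in \eqref{master}.
\end{proof}

Notice that $\alpha_t=(\log(t+2))^{-\epsilon}$ needs no knowledge of the instance and gives $\E\,\Rg(T)=O((\log T)^{1+\epsilon})$. This is the bound suggested in \cite{W}, now with arbitrary feature learning. Bounds of this kind for the SAMBA algorithm are in \cite{DW}.

The tabular case of (i), apart from the explicit constant, is due to Mei et al.\ \cite{Mei24} for constant learning rates. They also assume distinct means, compare noise with accumulated drift, and work upwards from the worst arm. Their argument uses the eventual behaviour of the ratios $p_b/p_1$. In our setting a change of features can upset these ratios at any time, and Lemma \ref{perc}(a) bounds the total effect. Jia and Ouyang \cite{JO} prove logarithmic expected regret in the tabular case for small constant rates, with a much better threshold than our $\alpha^\star$. Some threshold is necessary \cite{Baudry}. Lin et al.\ \cite{Lin} treat fixed arm features under ordering conditions. The neural network results \cite{Wang,AL} concern very wide or mean-field networks. We know of no earlier logarithmic bound for \eqref{update} that lets the features move freely.

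\head{A 2nd bound with explicit constants.}
From the uniform start, a small learning rate keeps the algorithm close to the o.d.e.\ picture. In that regime ties are allowed and all constants are polynomial.

\begin{theorem}\label{small}
Let $\cH$ be non-obtuse, $W(0)=0$ and $\delta\in(0,1)$. Let $k$ be the number of optimal arms. Suppose that
\[
\alpha_t\equiv\alpha\le\frac{\Delta^2}{64\log(2^{m+1}N/\delta)}.
\]
Then for every feature process, with probability at least $1-\delta$,
\[
\Rg(T)\le\frac1{\alpha\mu^2}\Big(8k\log T+\frac{17N}\Delta\Big)\qquad\text{for all }T\ge1.
\]
\end{theorem}

\begin{proof}
Let $\bar W,\bar g,\bar p$ be the averages of $W_a,g_a,p_a$ over the optimal arms, and let $p_\star=k\bar p$. Fix a suboptimal arm $b$. Put $Z=\bar W-W_b$, $\zeta=\bar g-g_b$ and
\[
\nu=\E_t\zeta=p_b\Delta_b+(\bar p-p_b)\,rg.
\]
Let $\sigma$ be the first time at which $\ip{Z(t)}{h(t)}<-\Delta/2$. Jensen's inequality gives $\bar p\ge p_be^{\ip Zh}$, so $\bar p\ge(1-\Delta/2)p_b$ before $\sigma$. Hence, before $\sigma$,
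\[
\nu\ge\tfrac12p_b\Delta+(\bar p-p_b)_+\,rg\ge\tfrac12\bar p\min(\Delta,rg).
\]
Since $rg\ge\Delta(1-p_\star)$, we also have
\[
\E_t\zeta^2\le2\bar p(1-p_\star)+2p_b\le4p_b+2(\bar p-p_b)_+\,rg/\Delta\le8\nu/\Delta.
\]
Take $\xi_t=\alpha(\zeta-\nu/2)\mathbf 1\{t<\sigma\}$ and $\theta=\Delta/(16\alpha)$. Before $\sigma$, we get $\E_te^{-\theta\xi_t}\le e^{\theta\alpha\nu/2}(1-\theta\alpha\nu/2)\le1$.

Let $\omega_t=\alpha p_\star\min(\Delta,rg)$, and define $U$ as in Lemma \ref{perc}. Lemma \ref{cone} with $q=\Delta/2$ shows that, outside an event of probability at most $\delta/N$,
\[
\ip{Z(t)}{h(t)}\ge\frac1{4k}\ip{U(t)}{h(t)}-\frac\Delta2\qquad\text{for all finite }t\le\sigma.
\]
This forces $\sigma=\infty$. Take a union bound over $b$. With probability at least $1-\delta$, the odds $x_t=(1-p_\star)/p_\star$ then satisfy the hypotheses of Lemma \ref{perc}(b), with $K=2N/k$ and $\lambda=1/(4k)$. Finally, $rg\le1-p_\star$ gives $\alpha\,rg\le\omega_t(1+x_t/\Delta)$. Therefore
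\[
\alpha\mu^2\Rg(T)\le8k\log T+\alpha+2N\alpha+\frac{2N(8k+\alpha)}{k\Delta}\le8k\log T+\frac{17N}\Delta.\qedhere
\]
\end{proof}

The drift calculation and the barrier at $-\Delta/2$ follow Lattimore's tabular analysis \cite{L1,L2}. Lemma \ref{cone} makes that argument uniform over features and over time.

\noindent\hrulefill

\head{Lower bounds.}
We next show that the angle condition is necessary and that the constant $2/\mu^2$ has the right order. We need two simple facts.

\begin{lemma}\label{stuck}
Let $J$ be a nonempty proper subset of the arms, and let $\bar w$ be the average of $w_a$ over $a\notin J$. Suppose that the feature is frozen for $n$ steps, starting at a time when $w_a\le\bar w-L$ for all $a\in J$. Put $\eta=Ne^{1-L}$. If $2\alpha_0n\eta\le1$, then with conditional probability at least $1-n\eta$ we have $\sum_{a\in J}p_a\le\eta$ throughout these steps.
\end{lemma}

\begin{proof}
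While $\bar w-w_a\ge L-1$ for all $a\in J$, the set $J$ has probability at most $\eta$. Playing an arm outside $J$ then changes each of these differences by at most $2\alpha_0\eta$. So, within $n$ steps, the condition can fail only after an arm of $J$ is played. Apply a union bound.
\end{proof}

\begin{lemma}\label{growth}
In the setting of Theorem \ref{main}, suppose that $\alpha_t=t^{-o(1)}$ and that the features cycle through a finite list. For each $h$ in the list, both $\ip{U_1(T)}h$ and $\ip{W_1(T)}h$ are almost surely at least $(1-1/N-o(1))\log T$.
\end{lemma}

\begin{proof}
Theorem \ref{main} gives $\Rg(T)\le T^{o(1)}$. So there is a time $t<T$ with $h(t)=h$ and $1-p_1(t)\le T^{-1+o(1)}$. At that time,
\[
w_1=\frac1N\sum_b(w_1-w_b)\ge(1-1/N-o(1))\log T.
\]
Now use \eqref{noise} with $a=1$ at times $t$ and $T$, recall that $\ip{U_1}h$ is nondecreasing, and let $\epsilon\downarrow0$.
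\end{proof}

Let $h^\circ$ be the point of the convex hull of $\cH$ nearest to the origin. Write it as a convex combination, with positive coefficients, of finitely many $h_i\in\cH$. Then $\ip{h_i}{h^\circ}=\mu^2$ for each $i$. If the features cycle through the $h_i$ and the learning rate is constant, Lemma \ref{growth} gives
\[
\alpha\mu^2\Rg(T)\ge\ip{U_1(T)}{h^\circ}\ge(1-1/N-o(1))\log T.
\]
So, for every non-obtuse $\cH$, Theorem \ref{main}(i) is tight to within a factor $2N/(N-1)$.

\begin{theorem}\label{obtuse}
Suppose that the means are distinct, $\alpha_t=t^{-o(1)}$, and $\ip h{h'}<0$ for some $h,h'\in\cH$. There are $c>0$ and a deterministic feature sequence in $\{h,h'\}$ such that $\Rg(T)\ge T^c$ for infinitely many $T$, both almost surely and in expectation.
\end{theorem}

\begin{proof}
Let $\kappa=\min(1,-\ip h{h'}/|h|^2)$. We build the sequence in rounds. Round $j$ starts at time $t_j$ and uses $h$ until a time $T_j$, chosen below. During this period $W_1(t)-W_1(t_j)$ is a multiple of $h$. Apply Lemma \ref{growth} from time $t_j$, with feature set $\{h\}$. If $T_j$ is large enough, then with probability at least $1-2^{-j}$,
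\[
\ip{W_1(T_j)}{h'}\le-\tfrac\kappa3\log T_j.
\]
Finish the round with $n_j=\lceil T_j^{\kappa/4}\rceil$ steps of $h'$. The weights sum to zero, so on this event Lemma \ref{stuck} applies with $J=\{1\}$ and $L=\frac\kappa3\log T_j$. After increasing $T_j$ if necessary, $p_1\le1/2$ throughout these steps with probability at least $1-2^{1-j}$. In that case $\Rg(2T_j)\ge\Delta n_j/2$. Take $c=\kappa/5$ and apply the Borel--Cantelli lemma.
\end{proof}

Theorems \ref{main} and \ref{obtuse} together give the equivalence stated in the abstract.

\head{Neural networks.}
Suppose that the last hidden layer $z$ is bounded and nonnegative, as with sigmoid units, clipped ReLU units, or ReLU units rescaled to unit norm. With an output bias, the features are $h=(1,z)$. They are non-obtuse, and their convex hull is at distance at least 1 from the origin. The product $\alpha\mu^2$ is unchanged by our normalization. So, for distinct means and every constant learning rate, almost surely
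\[
\Rg(T)\le(2+o(1))\,\alpha^{-1}\log T,
\]
whatever the depth, the width, and the method used to train the hidden layers.

If $z$ is bounded but signed, as with tanh units or layer normalization, the natural feature set is
\[
\cH_\beta=\{(\beta,z):z\in\mathbb R^{m-1},\ |z|\le1\},\qquad\beta>0,
\]
which we leave unnormalized. Here the output bias is trained with $\beta^2$ times the learning rate of the other output weights. The set $\cH_\beta$ is non-obtuse exactly when $\beta\ge1$. Thus \emph{every} network with a bounded last hidden layer has logarithmic regret once its bias is trained fast enough, and the threshold is sharp. For two arms we can say exactly what happens below it.

\begin{theorem}\label{phase}
Let $N=2$, $m\ge3$ and $0<\beta<1$, and let the learning rate be any constant. For every feature process in $\cH_\beta$, almost surely
\[
\limsup_{T\to\infty}\frac{\log\Rg(T)}{\log T}\le\min\Big(1,\frac1\beta-1\Big).
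\]
There is a feature process for which equality holds almost surely.
\end{theorem}

\begin{proof}
Put $Z=W_1-W_2$ and $\omega_t=2\alpha\Delta p_1p_2$. Let $\tau(t)=\sum_{s<t}\omega_s$ and $U(t)=\sum_{s<t}\omega_sh(s)$. By \eqref{moments}, each coordinate of $Z-U$ is a martingale with predictable quadratic variation $O(\tau)$. The martingale strong law gives, almost surely and for every $\epsilon>0$,
\begin{equation}\label{slln}
|Z(t)-U(t)|\le\epsilon\tau(t)+O(1).
\end{equation}

\emph{Upper bound.}
Fix $T$. The times $t<T$ with $\ip{Z(t)}{h(t)}>\log T$ have total weight $\sum\omega_t\le2\alpha$. Delete them from the sums $U$ and $\tau$; this preserves \eqref{slln} for $t\le T$. Interpolate the remaining sums linearly to obtain a path $(\beta\tau,y(\tau))$ with $y(0)=0$ and $|y'|\le1$. Along this path,
\begin{equation}\label{control}
\beta^2\tau+\ip y{y'}\le\ell,\qquad\text{where }\ell=\log T+\epsilon\tau(T)+O(1).
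\end{equation}
Integrating gives $\beta^2\tau^2+|y|^2\le2\ell\tau$, so $\tau(T)=O(\log T)$. Since $\epsilon$ is arbitrary, we may take $\ell=(1+o(1))\log T$.

We claim that $|y|-\beta^2\tau\le(1/\beta-1)\ell$. Let $\tau_0=\ell/(1+\beta^2)$. For $\tau\le\tau_0$ the claim follows from $|y|\le\tau$. By \eqref{control}, the function
\[
F(\tau)=\beta^2|y|^2+(\ell-\beta^2\tau)^2
\]
is nonincreasing, and $F(\tau_0)\le\ell^2/(1+\beta^2)$. So for $\tau\ge\tau_0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
|y|+(\ell-\beta^2\tau)\le\sqrt{(1+\beta^{-2})F(\tau)}\le\ell/\beta,
\end{equation}
which proves the claim.

By the claim and \eqref{slln}, $\ip{Z(t)}{h(t)}\ge-(1/\beta-1+o(1))\log T$ for all $t<T$. Hence, with the deleted times restored,
\[
\Rg(T)=\frac1{2\alpha}\sum_{t<T}\frac{\omega_t}{p_1(t)}\le T^{1/\beta-1+o(1)}.
\]
Of course also $\Rg(T)\le T$.

\emph{Lower bound.}
We first construct a unit-speed plane curve $y$ that attains equality in \eqref{cs} with $\ell=1$. It moves straight out from the origin until $\tau_0=1/(1+\beta^2)$. It then spirals outwards with radial speed $(1-\beta^2\tau)/|y|$, which keeps $F$ constant. This radial speed decreases from 1, and we stop at the time $\tau_1$ when it reaches $\beta^2$. Then $y'$ is continuous, $0\le\beta^2\tau+\ip y{y'}\le1$ throughout, and
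\[
|y(\tau_1)|-\beta^2\tau_1=1/\beta-1.
\]

The features are again chosen in rounds. Round $j$ starts at time $t_j$ and has scale $\ell=(t_j+1)^2\ge j^2$. Let $s$ be the sum of $\omega_t/\ell$ so far in the round. Use the feature $(\beta,y'(s))$ until $s\ge\tau_1$.

Both $|Z(t_j)|$ and $\tau(t_j)$ are $o(\ell)$. So \eqref{slln} and the convergence of Riemann sums give $Z=\ell\,(\beta s,y(s))+o(\ell)$, uniformly over this period as $j\to\infty$. Thus $|\ip Zh|\le(1+o(1))\ell$ and $\omega_t\ge e^{-(1+o(1))\ell}$. The period therefore lasts at most $e^{(1+o(1))\ell}$ steps. (Each such period is finite, since by \eqref{slln} the weights $\omega_t$ are bounded below while $\tau$ is bounded.)

Now freeze the feature at $h'=(\beta,-y(\tau_1)/|y(\tau_1)|)$. At this moment $L:=-\ip Z{h'}=(1/\beta-1+o(1))\ell$. Keep $h'$ for $n=\lfloor e^{\min(L,\ell)}/\ell\rfloor$ steps, which ends the round. After normalizing the features, Lemma \ref{stuck} applies with $J=\{1\}$ and failure probability $O(1/\ell)=O(j^{-2})$. So in all but finitely many rounds the regret is at least $\Delta n/2$. The round ends by time $e^{(1+o(1))\ell}$, which gives the stated exponent.
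\end{proof}

\head{Ties.}
In the tabular case, ties among suboptimal arms do not prevent logarithmic expected regret \cite{JO}. With moving features they can, so Theorem \ref{main}(ii) is false without its assumption on the means.

\begin{theorem}\label{ties}
Let three arms have deterministic rewards $1,\frac12,\frac12$. Let $\cH$ be the set of unit vectors in the closed positive quadrant of $\mathbb R^2$, and let $B=0$ and $W(0)=0$. For every constant learning rate there are a feature process and a constant $C$ such that $\E\,\Rg(T)\ge T/(\log T)^C$ for all large $T$.
\end{theorem}

\begin{proof}
Put $Z=W_2-W_3$. If $h(t)\perp Z(t)$, then arms 2 and 3 are equally likely, and playing them adds $\pm\frac\alpha2h(t)$ to $Z$. Take $h(0)=(1,0)$ and $h(1)=(0,1)$. With positive probability arm 2 and then arm 3 are played, so that $Z(2)=\frac\alpha2(1,-1)$.

For $t\ge2$, let $h(t)$ be $Z(t)/|Z(t)|$ turned anticlockwise through a right angle. Let $S_t$ be its signed angle from $(1,1)$. Continue until a time $n$, provided that arm 1 is never played and $|S_t|<\pi/5$ throughout. On all other paths choose the features arbitrarily. While the construction continues,
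\[
|Z(t)|=\tfrac\alpha2\sqrt t,\qquad S_2=0,\qquad S_{t+1}=S_t\pm a_t,\qquad a_t=\arctan t^{-1/2}<\pi/5.
\]
The function $f(S)=\cos(5S/2)\mathbf 1\{|S|<\pi/5\}$ satisfies $\frac12f(S+a_t)+\frac12f(S-a_t)\ge\cos(5a_t/2)f(S)$. So the proportion of sign sequences that stay in range up to time $n$ is at least $\prod_{t=2}^{n-1}\cos(5a_t/2)\ge n^{-O(1)}$.

Along any such sequence, $W_1(t)=-\frac\alpha2\sum_{s<t}p_1(s)h(s)$. For $t\ge2$, the angle between $h(t)$ and each earlier feature is less than $9\pi/20$. With $c=\frac\alpha2\cos(9\pi/20)$, this gives
\[
p_1(t)\le\tfrac13\qquad\text{and}\qquad p_1(t)\le e^{w_1(t)}\le\exp\Big(-c\sum_{s<t}p_1(s)\Big).
\]
Hence $\exp(c\sum_{s<t}p_1(s))$ has bounded increments, and $\sum_{s<n}p_1(s)=O(\log n)$. So $\prod_{s<n}(1-p_1(s))\ge n^{-O(1)}$. The construction therefore reaches time $n$ with probability at least $n^{-O(1)}$.

At time $n$, freeze the feature at $(1,0)$. Then $w_2-w_3\ge c\sqrt n$ and $w_1\le0$. As the weights sum to zero, also $w_2-w_1\ge c\sqrt n/2$. Suppose that $c\sqrt n\ge4\log T$ and $T$ is large. Lemma \ref{stuck} with $J=\{1,3\}$ shows that $\Rg(T)\ge(T-n)/4$ with conditional probability at least $1/2$.

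To treat all $T$ with one process, draw $n$ in advance, with $\Pb(n=2^j)=2^{-j}$ for $j\ge1$. For each $T$, the smallest suitable value of $n$ is $O(\log^2T)$, and the result follows.
\end{proof}

\noindent\hrulefill

\head{Discussion on Contexts and Open Issues.}
The discussion in \cite{W} identifies the central difficulty as keeping the probability of the best arm away from zero. Inequalities \eqref{tail} and \eqref{odds} do this for all times and all features at once. They show that $\sup_t1/p_1(t)$ has a polynomial tail bound whose exponent grows as the learning rate falls. Finiteness of this supremum gives almost sure logarithmic regret, and a finite mean gives the bound in expectation.

The proofs of Theorems \ref{main} and \ref{small} allow the means to be $\mathcal F_t$-measurable. Theorem \ref{main} needs only a fixed ranking with gaps at least $\Gamma$. Theorem \ref{small} needs only a fixed optimal set with gap at least $\Delta$. So both features and rewards may depend on a context. With two arms the better arm may also depend on the context. When arm 2 is better, exchange the labels and replace $h$ by $-h$. The angle condition is then imposed on these signed features.

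Several questions remain open. We do not treat three or more arms whose best arm varies with the context, nor unbounded features. Our $\alpha^\star$ is exponentially small in $N$, and we have not determined its true order. Finally, the lower bounds use features designed for the purpose. They show what can be guaranteed without examining how the hidden layers are trained, and a particular training method may do better.

\end{document}
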